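\documentclass[12pt]{amsart}
\usepackage{amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prp}[thm]{Proposition}
\newtheorem{fct}[thm]{Fact}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cG}{\mathcal G}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cX}{\mathcal X}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\vc}{vc}
\DeclareMathOperator{\VC}{VC}
\DeclareMathOperator{\maj}{maj}
\DeclareMathOperator{\sign}{sign}

\title[Degrees of freedom and learning curves]{Degrees of freedom and exact learning curves of neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine how the number of weights of a neural network governs its agnostic learning curve, with no assumption on the data. Suppose the network is continuous, definable in an o-minimal structure, and has $r$ degrees of freedom, and let $\cE_k$ be the excess loss after training on $k$ examples. Then the minimax value of $\sum_k k^{-1}\Pr[\cE_k>\eta/\sqrt k]$ is asymptotic to $2r\ln^2(1/\eta)$, whatever the VC-dimension. The best long-run probability of reaching $\cE_k\le k^{-1/2}e^{-z\sqrt{\ln k}}$ is exactly $e^{-rz^2/2}$.
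\end{abstract}

\maketitle

\section{Introduction and Preliminaries}

\subsection{Introduction}

A binary neural network with $n$ inputs and $m$ weights $w=(w',b)$ gives $x\in\R^n$ the label $+1$ if $\cF(x,w')>b$, and $-1$ otherwise. We call the network \emph{tame} if $\cF$ is continuous in $x$ and definable in an o-minimal expansion of the real field. This includes every feedforward architecture with ReLU, sigmoid or $\tanh$ activations. Let $\cH$ be the class of classifiers obtained as $w$ ranges over $\R^m$.

Identify two weight vectors if their classifiers agree almost everywhere. The quotient has a dimension $r\le m$, which we call the number of \emph{degrees of freedom} of the network (see subsection \ref{sub:omin}). It counts the weights, less their redundancies. We always assume $r\ge1$.

Given a distribution $\cD$ of labelled examples, let $L$ be the 0-1 loss and $L^*=\inf_{\cH}L$. A \emph{rule} is a possibly randomized map from samples to classifiers. It is \emph{proper} if its outputs lie in $\cH$, that is, if it chooses weights for the network. Its \emph{excess loss} on $k$ independent examples is the random variable $\cE_k=L(\text{output})-L^*$. Its \emph{sample complexity} $k_{\cD}(\eps,\delta)$ is the least $k_0$ such that $\Pr[\cE_k>\eps]\le\delta$ for all $k\ge k_0$.

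In the worst case $\cE_k$ has order $\sqrt{\VC(\cH)/k}$ \cite{SSBD}, and $\VC(\cH)$ can be quadratic in $m$ \cite{KS}. Usvyatsov \cite{U} argued that the cost of learning should be linear in the number of degrees of freedom. He proposed to replace VC-dimension by VC-density, which is at most $m$, obtained a bound of order $m\eps^{-2}\log(m/\eps)$, and asked for a linear one. The constant in that bound depends on the network, and it has to, because the lower bound $\Omega(\VC(\cH)/\eps^2)$ holds at every small $\eps$.

That lower bound, however, uses a new distribution for each $\eps$. We show that the proposal of \cite{U} is correct, with exact constants, once the same distribution has to serve for the whole learning curve. Put
\[
 \Sigma(\eta)=\sum_{k=1}^\infty\frac1k\Pr\Big[\cE_k>\frac{\eta}{\sqrt k}\Big].
\]
This is the expected logarithmic measure of the set of sample sizes at which the rule fails to beat the rate $1/\sqrt k$ by the factor $\eta$. The classical bounds do not even show that it can be made finite.

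\begin{thm}\label{thm:A}
For every tame network with $r$ degrees of freedom, as $\eta\to0$,
\[
 \inf_{\text{\rm proper rules}}\ \sup_{\cD}\ \Sigma(\eta)\sim 2r\ln^2\frac1\eta,
 \qquad\quad
 \inf_{\text{\rm all rules}}\ \sup_{\cD}\ \Sigma(\eta)\sim \frac{r}{\ln2}\ln^2\frac1\eta .
\]
\end{thm}

Ordinary training is far from this: empirical risk minimization has $\sup_{\cD}\Sigma(\eta)=\Omega(1/\eta)$ on every such network (Proposition \ref{prp:erm}). If we let $\eta$ decrease with $k$, we obtain an exact law for the excess loss at a typical sample size.

\begin{thm}\label{thm:B}
For every tame network with $r$ degrees of freedom and every $z>0$,
\[
 \sup_{\text{\rm proper rules}}\ \inf_{\cD}\ \liminf_{N\to\infty}\ \frac1{\ln\ln N}\sum_{k=2}^N\frac1{k\ln k}
 \Pr\Big[\cE_k\le \frac{e^{-z\sqrt{\ln k}}}{\sqrt k}\Big]=e^{-rz^2/2}.
\]
The same holds with $\limsup$ in place of $\liminf$.
\end{thm}

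For sample complexity the result takes the following form. Call an accuracy $\eps=e^{-j}$, $j\in\mathbb N$, \emph{hard} if $k_{\cD}(\eps,\delta)>\eta^2/\eps^2$.

\begin{thm}\label{thm:C}
Fix a tame network with $r$ degrees of freedom and $\delta\in(0,1)$. For proper rules, the minimax number of hard accuracies lies between $1-o(1)$ and $2+o(1)$ times
\[
 r\,\ln^2\frac1\eta\Big/\ln\frac1{1-\delta}\qquad(\eta\to0).
\]
\end{thm}

Thus the bound $m/\eps^2$ holds at all but boundedly many of the accuracies $e^{-j}$, and the bound on their number does not depend on $\cD$. Note also that the price of confidence is $1/\delta$, in place of the usual $\ln(1/\delta)$.

The positive halves of all three theorems hold for every hypothesis class of finite VC-dimension, with the VC-density in place of $r$. The error terms depend on the class, and this is where the VC-dimension goes. Our rules depend on $\eta$ or $z$, and we make no claim about their running time.

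\smallskip

The closest earlier work is that of Hanneke and Moran \cite{HM}. For a VC class with an infinite Littlestone tree, they show that the expected excess loss is $o(k^{-1/2})$ for each distribution, and that no fixed function which is $o(k^{-1/2})$ serves for all distributions. Hanneke and Xu \cite{HX} prove the analogue for empirical risk minimization. The lower bounds in these papers concern infinitely many $k$, and the rates do not distinguish one network from another. Fixing only the distribution of the inputs leaves the rate at $k^{-1/2}$ \cite{DHS}. For realizable data, fixed-distribution curves are studied in \cite{AL,BHMST}. O-minimality has been used to bound the VC-dimension of networks in \cite{KM}, and recently in \cite{KCBKB}.

Our rule draws a hypothesis at random from those not yet refuted by the data, in the spirit of the halving algorithm \cite{Li}. Nearby hypotheses can be compared with fewer examples than distant ones, so refutations arrive with a different delay at each scale. The main step, Lemma \ref{lem:game}, is an entropy bound for this situation. For a single scale it reduces to the interleaving method of Weinberger and Ordentlich \cite{WO}. The weighted entropy in it is familiar from self-affine sets \cite{KP} and multilevel regularization \cite{AA}. Our lower bounds, like those in \cite{HM,HX}, hide a sequence of ever smaller biases in one distribution.

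\section{The setting}

\subsection{VC-dimension and VC-density}

Let $\cH$ be a class of functions $\cX\to\{\pm1\}$. Its growth function $\tau(k)$ is the largest number of labellings it induces on $k$ points. The VC-dimension is the largest $k$ with $\tau(k)=2^k$, and the \emph{VC-density} is
\[
 \vc(\cH)=\inf\{\beta>0\colon \tau(k)=O(k^\beta)\}.
\]
One is finite if and only if the other is. We make the customary measurability assumptions, which hold for definable classes.

We write $L_S$ for the empirical loss on a sample $S$. The \emph{distance} between two hypotheses is the $\cD$-probability that they disagree. The \emph{oscillation} of $S$ on a set of hypotheses is the supremum of $L-L_S$ on that set minus its infimum.

Li, Long and Srinivasan \cite{LLS} proved the following for a family of events of VC-dimension $d$. A sample of size $O(\zeta^{-2}\rho^{-1}(d\ln(e/\rho)+\alpha))$ ensures, with probability $1-e^{-\alpha}$, that the true and empirical frequencies of all the events satisfy $|P-\hat P|\le\zeta(P+\hat P+\rho)$. Applying this to the events $\{h(x)\ne h'(x)\}$ and $\{h(x)\ne y=h'(x)\}$ gives the form that we use.

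\begin{fct}\label{fct:dev}
If $\VC(\cH)<\infty$, there is $C=C(\cH)$ with the following property. Let $0<\rho\le1$, $\alpha\ge\ln(e/\rho)$ and $k\ge C\alpha/\rho$. Then with probability at least $1-e^{-\alpha}$ over $S\sim\cD^k$:
\begin{enumerate}
\item hypotheses that agree on $S$ are at distance at most $\rho$;
\item the oscillation on every set of diameter at most $\rho$ is at most $\sqrt{C\rho\alpha/k}$.
\end{enumerate}
\end{fct}

By (1), $\cH$ can be partitioned into $(e/\rho)^{O(1)}$ sets of diameter at most $\rho$.

\subsection{O-minimality}\label{sub:omin}

We use definable choice, cell decomposition and the basic properties of dimension \cite{vdD}. We also use the following theorem, due to Karpinski and Macintyre and to Johnson and Laskowski; see \cite{JL,ADHMS}.

\begin{fct}\label{fct:JL}
An o-minimally definable family of sets indexed by a definable subset of $\R^r$ has VC-density at most $r$.
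\end{fct}

Consider a tame network. Let $A_w\subseteq\R^n$ be the open set labelled $+1$ by $w$, and let $A_w^\circ$ be the interior of its closure. Definable sets have null boundary, so two weight vectors give almost everywhere equal classifiers if and only if they give the same $A^\circ_w$. Choose a definable set $\Theta\subseteq\R^m$ of representatives for this equivalence relation, and put $r=\dim\Theta$. This does not depend on the choice.

For example, take one hidden layer of $q$ ReLU units and $n\ge2$, so that $m=(n+2)q+1$. Among the $A_w$ are the sets $x_n>1+\sum_{j<q}\max(0,\ell_j(x_1,\dots,x_{n-1}))$ with $\ell_j$ affine. For generic $\ell_j$ this set determines the $\ell_j$ up to sign and order. Hence $n(q-1)\le r\le m$.

\begin{dfn}
A \emph{frame} of size $r$ for $\cH$ consists of injective maps $x_1,\dots,x_r\colon[0,1]\to\cX$ with disjoint images, called segments, such that:
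\begin{enumerate}
\item[(F1)] for all $t_1,\dots,t_r\in(0,1)$, some $h\in\cH$ has $h(x_a(t))=\sign(t-t_a)$ for all $a$ and all $t\ne t_a$;
\item[(F2)] every anchored $h\in\cH$ is nondecreasing along every segment.
\end{enumerate}
Here a classifier is \emph{anchored} if it is $-1$ at every $x_a(0)$ and $+1$ at every $x_a(1)$.
\end{dfn}

\begin{prp}\label{prp:frame}
A tame network with $r$ degrees of freedom has $\vc(\cH)=r$ and has a frame of size $r$.
\end{prp}

\begin{proof}
Given finitely many inputs, we can raise the bias $b$ slightly so that their labels are unchanged and $\cF\ne b$ at each of them. By continuity we get:
\begin{itemize}
\item[$(*)$] For every $h\in\cH$ and finite set of inputs there is $w\in\Theta$ such that $A_w^\circ$ gives a neighborhood of each of these inputs $x$ the label $h(x)$.
\end{itemize}
So $\tau$ is at most the growth function of $\{A^\circ_w\colon w\in\Theta\}$. Each cell of $\Theta$ embeds definably in $\R^r$, so $\vc(\cH)\le r$ by Fact \ref{fct:JL}. The reverse inequality will follow from (F1).

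Let $C_w$ be the set of points at which the indicator of $A_w$ has different one-sided limits in some coordinate direction. We claim that if $\Theta'\subseteq\Theta$ is definable of dimension $q\ge1$, then
\[
 Y=\big\{x\colon \dim\{w\in\Theta'\colon x\in C_w\}\ge q-1\big\}
\]
has dimension $n$. (The empty set has dimension $-\infty$.) Suppose not. The pairs $(x,w)$ with $w\in\Theta'$ and $x\in C_w\setminus\overline Y$ form a set of dimension at most $n+q-2$. Hence $\dim(C_w\setminus\overline Y)<n-1$ for infinitely many $w\in\Theta'$.

Take such a $w$ and an open box disjoint from $\overline Y$. Almost every axis-parallel segment in the box misses $C_w$, so the indicator of $A_w$ is constant on it outside a finite set. By Fubini's theorem the indicator is almost everywhere constant on the box. Thus $A_w$ is, up to a null set, a union of components of $\R^n\setminus\overline Y$. There are finitely many such unions, contradicting the choice of $\Theta$. This proves the claim.

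Apply the claim $r$ times, each time to the set of those $w$ for which $C_w$ contains the points already chosen. We find that the tuples $\bar x=(x_1,\dots,x_r)$ contained in some $C_w$ form a set of dimension $rn$. Choose definably such a $w(\bar x)$, and signed coordinate vectors $e_a$ along which the label changes from $-1$ to $+1$ at $x_a$.

Next, let $\Theta(\bar x)$ be the set of all $w\in\Theta$ with $x_1,\dots,x_r\in\partial A_w^\circ$. The pairs $(\bar x,w)$ with $w\in\Theta(\bar x)$ form a set of dimension at most $r+r(n-1)=rn$. So $\Theta(\bar x)$ is finite for $\bar x$ outside a set of smaller dimension. For such $\bar x$ there is $\rho>0$ such that the indicators of $A_{w(\bar x)}$ and of all the $A_w^\circ$, $w\in\Theta(\bar x)$, are constant on each of the sets $x_a+(0,\rho)e_a$ and $x_a-(0,\rho)e_a$. By cell decomposition, the same $\rho$ and $e_1,\dots,e_r$ work throughout some product of $r$ open boxes. In these boxes choose disjoint segments, in the directions $e_a$, of length less than $\rho$.

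The weights $w(x_1(t_1),\dots,x_r(t_r))$ witness (F1). If (F2) failed, an anchored $h$ would show the pattern $-,+,-,+$ on some segment. Apply $(*)$ to these four points and all the endpoints. The resulting $A_w^\circ$ has a boundary point on each segment, so $w\in\Theta(\bar x)$ for a tuple $\bar x$ in the product of boxes. Its indicator is then constant on either side of one point of each segment, a contradiction.
\end{proof}

\section{Sample complexity I}\label{sec:one}

Here we set up the tests on which all our rules are based, and obtain the upper bound in Theorem \ref{thm:C} by a simple count. In this section and the next, $\cH$ is any class of finite VC-dimension and $\beta$ is any number greater than $\vc(\cH)$. The rules do not depend on $\beta$. Implied constants never depend on $\cD$.

Let $p$ be a large integer, $K=\lceil\sqrt p\,\rceil$ and $V=p+K$. We regard all samples as initial segments of one infinite sequence, whose odd and even terms we call the \emph{auxiliary} and \emph{main} examples. A rule given $k$ examples is in \emph{round} $s=\lfloor\ln k\rfloor-1$, and it uses only the first $k_s=\lceil e^s\rceil$ examples of each kind. The sum of $1/k$ over round $s$ tends to $1$ as $s\to\infty$. In rounds $s<6p$ the output is an arbitrary member of $\cH$.

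\emph{The tree.} The root is $\cH$. For $1\le v\le V$, the nodes of depth $v$ are the classes of hypotheses that agree on the first $\lceil p^4e^v\rceil$ auxiliary inputs. Their number $N_v$ satisfies
\begin{equation}\label{eq:Nv}
 \ln N_v\le\beta v+O(\ln p).
\end{equation}
The tree is \emph{sound} if every node of depth $v$ has diameter at most $e^{-v}$, for every $v$. By Fact \ref{fct:dev} this has probability at least $1-e^{-p^2}$.

\emph{The tests.} For a node $c$ of depth $v\ge1$ with parent $c^-$, put $\Delta_c=\inf_cL-\inf_{c^-}L$. For an integer $t\ge5p$, let $\Delta_c^t$ be the same quantity for the empirical loss on the first $k_{t-v+K}$ main examples. We say that $c$ \emph{passes test} $t$ if
\[
 \Delta_c^t\le\theta_t:=e^{-t/2}/(4V).
\]
The node is \emph{$t$-good} if it passes some test $t'\ge t$. A branch is $t$-good if all its nodes below the root are. In round $s$, a rule can perform the tests $t\le s+v-K$ at depth $v$.

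\emph{The output of a branch.} In round $s$, minimize the empirical loss of the first $k_s$ main examples over the leaf of the branch. Output the minimizer, unless its empirical loss exceeds the minimum over $\cH$ by more than $p^2e^{-s/2}$. In that case output a minimizer over $\cH$.

\begin{lem}\label{lem:tests}
Let $s\ge6p$. Given a sound tree, each of the following has probability at least $1-e^{-p^2}$.
\begin{enumerate}
\item[(a)] Some branch is $t$-good for all $t$.
\item[(b)] For $t\le s+v-K$, a node of depth $v$ is $t$-good if and only if it passes a test in $[t,s+v-K]$. Moreover, for $s-K\le t\le s+p$, the output in round $s$ of every $t$-good branch has excess loss at most $e^{-t/2}$.
\end{enumerate}
\end{lem}

\begin{proof}
The error $|\Delta^{t+i}_c-\Delta_c|$ is at most the oscillation of the corresponding sample on $c^-$. Fact \ref{fct:dev} with $\rho=e^{1-v}$ and $\alpha=p^3+i$ bounds it by
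\[
 \sqrt{Ce(p^3+i)}\;e^{-(t+i+K)/2}\le\theta_t/10 .
\]
Let $E(t)$ be the event that this holds for all $c$ and all $i\ge0$. Then $\Pr E(t)\ge1-2Ve^{-p^3}$.

As the tree is finite, some branch has $\Delta_c=0$ throughout. On $E(t)$ its nodes pass test $t$. With probability at least $1-2Ve^{-p^3}$, infinitely many $E(t)$ occur. This gives (a).

For (b), assume $E(t)$ for $s-K\le t\le s+p$. Assume also that the oscillation of the first $k_s$ main examples is at most $p^2e^{-s/2}$ on $\cH$, and at most $\frac12e^{-(s+p)/2}$ on each leaf. By Fact \ref{fct:dev} with $\alpha=p^3$, all this has probability at least $1-e^{-p^2}$.

Let $t^*=s+v-K$. If a node $c$ of depth $v$ passes a test later than $t^*$, then $\Delta_c\le(e^{-1/2}+0.1)\theta_{t^*}$, so it also passes test $t^*$. This is the first assertion. Along a $t$-good branch every $\Delta_c$ is at most $1.1\theta_t$, so the infimum of $L$ on its leaf is at most $L^*+\frac12e^{-t/2}$. Empirical minimization in the leaf adds at most $\frac12e^{-(s+p)/2}$. The replacement by a minimizer over $\cH$, when it occurs, can only lower the true loss.
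\end{proof}

Let $G$ be the event that the tree is sound and (a) holds. Let $B_s$ be the event that $G$ or (b) fails, so that $\Pr B_s\le3e^{-p^2}$. In round $s$, our rules decide which nodes are $t$-good by the criterion in (b). Outside $B_s$ they decide correctly.

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:C}]
Take $p=\lceil2\ln(1/\eta)\rceil+3$. In round $s$ use a uniformly random $(s-K)$-good branch, or any branch if there is none.

Let $M(t)$ be the number of $t$-good branches, which is nonincreasing in $t$. For $j\ge4p$ put $Y_j=M(2j)/M(2j-V)$ on $G$, and $Y_j=1$ otherwise. Telescoping, \eqref{eq:Nv} and Jensen's inequality give
\[
 \sum_j\ln\frac1{\E Y_j}\le\E\sum_j\ln\frac1{Y_j}\le\lceil V/2\rceil\,\E\ln N_V\le(2\beta+o(1))\ln^2\frac1\eta .
\]
Every $k\ge\lfloor\eta^2e^{2j}\rfloor$ lies in a round $s\ge2j-p$. Outside $B_s$, the chosen branch has excess loss at most $e^{-j}$ with conditional probability at least $Y_j$, by Lemma \ref{lem:tests}(b) for $t=\max(2j,s-K)$. So if $e^{-j}$ is hard, then $\E Y_j<1-\delta+3e^{-p^2}$. The bound follows, since $\beta>\vc(\cH)$ is arbitrary.
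\end{proof}

\section{Sample complexity II}

The rule above ignores the fact that tests at greater depth are available earlier. Using this gives the exact constants.

Consider the following game on a finite tree that has $N_v$ nodes of depth $v$ and all its leaves at depth $V$. The rounds $s$ form an interval of integers that is bounded below, and they have weights $\omega_s>0$. In each round every node below the root is secretly good or bad, and the player chooses a probability distribution on branches. Let $Y_s$ be the probability it gives to the branches that are entirely good in round $s$. The statuses in round $s$ of the nodes of depth at least $v$ are disclosed by the start of a prescribed round $d(s,v)>s$.

\begin{lem}\label{lem:game}
Let $W_1\ge\dots\ge W_V>W_{V+1}=0$ satisfy
\begin{equation}\label{eq:cap}
 \sum_{s'\colon s'\le s<d(s',v)}\omega_{s'}\le W_v\qquad\text{for all }s\text{ and all }v\le V.
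\end{equation}
Then the player has a strategy such that, whenever some branch is good in every round,
\[
 \sum_s\omega_s\ln\frac1{Y_s}\le\sum_{v=1}^V(W_v-W_{v+1})\ln N_v .
\]
\end{lem}

\begin{proof}
We describe a distribution on branches by the probabilities $\pi(c)$ of stepping from $c^-$ to $c$. First we choose an initial one. Put $\phi=0$ on the leaves. For $c$ of depth $v$, define recursively
\[
 \phi(c^-)=W_v\ln\sum_{c'\text{ child of }c^-}e^{\phi(c')/W_v},\qquad \pi^0(c)=e^{(\phi(c)-\phi(c^-))/W_v}.
\]
For every branch $c_1,\dots,c_V$, the sum $\sum_vW_v\ln(1/\pi^0(c_v))$ telescopes to $\phi(\text{root})$. Average this over a branch drawn from $\pi^0$. If $H_v\le\ln N_v$ is the entropy of its node of depth $v$, we get $\phi(\text{root})=\sum_vW_v(H_v-H_{v-1})$. Hence every branch satisfies
\begin{equation}\label{eq:prior}
 \sum_vW_v\ln\frac1{\pi^0(c_v)}\le\sum_v(W_v-W_{v+1})\ln N_v .
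\end{equation}

Now give each node $c$ of depth $v$ an account, initially holding $W_v\pi^0(c)$. In round $s$, let $\pi_s(c)$ be the share of $c$ in the total held by $c$ and its siblings. Play $\pi_s$, and withdraw $\omega_s\pi_s(c)$ from the account of $c$.

Let $g_s(c)$ be the probability that the $\pi_s$-walk from $c$ meets only good nodes strictly below $c$. Thus $g_s=1$ on leaves and $g_s(\text{root})=Y_s$. Put
\[
 \pi'_s(c)=\pi_s(c)\,\mathbf 1[c\text{ is good in round }s]\,\frac{g_s(c)}{g_s(c^-)},
\]
or $\pi'_s(c)=\pi_s(c)$ if $g_s(c^-)=0$. This is a probability vector on each set of siblings, and it is known at the start of round $d(s,v)$. At that moment repay $\omega_s\pi_s'(c)$ into the account of $c$. By \eqref{eq:cap}, each set of siblings holds at least $\omega_s$ before the withdrawal of round $s$. So the strategy is well defined.

Let $c_1,\dots,c_V$ be good in every round, and fix $v$. Let $R$ be the amount held by $c_v$, and $T$ the amount held by $c_v$ and its siblings. Put $\Psi=T\ln(T/R)\ge0$, with $\Psi=0$ if $T=0$. The withdrawal of round $s$ lowers $\Psi$ by exactly $\omega_s\ln(1/\pi_s(c_v))$. By the log-sum inequality, the corresponding repayment raises $\Psi$ by at most $\omega_s\ln(1/\pi'_s(c_v))$. By induction on $s$, simultaneously for all $v$, the numbers $\pi_s(c_v)$ and $\pi_s'(c_v)$ are positive and $\Psi$ stays finite.

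Stop after any finite number of rounds and make the outstanding repayments. Since $\Psi\ge0$ at the end,
\[
 \sum_s\omega_s\ln\frac{g_s(c_v)}{g_s(c_v^-)}=\sum_s\omega_s\ln\frac{\pi'_s(c_v)}{\pi_s(c_v)}\le W_v\ln\frac1{\pi^0(c_v)} .
\]
Sum over $v$ and apply \eqref{eq:prior}.
\end{proof}

\begin{prp}\label{prp:rule}
On an interval of rounds $s\ge6p$, let integers $0\le u(s)\le p$ and weights $\omega_s>0$ be given. Put $d(s,v)=s+\max(1,u(s)+K-v)$, and let $W_v$ be as in Lemma \ref{lem:game}. Then there is a proper rule such that, for every $\cD$, there are $q_s\in(0,1]$ with
\begin{gather}
 \sum_s\omega_s\ln\frac1{q_s}\le\beta\sum_vW_v+O(W_1\ln p),\label{eq:logloss}\\
 \Pr F_s\le1-q_s+\Pr(F_s\cap B_s).\label{eq:fail}
\end{gather}
Here $F_s$ is the event that the output in round $s$ has excess loss above $e^{-(s+u(s))/2}$.
\end{prp}

\begin{proof}
Play the game on the tree of Section \ref{sec:one}, calling a node good in round $s$ if it is $(s+u(s))$-good. Let $Y_s$ be as in the game on the event $G$, and $Y_s=1$ otherwise. Put $q_s=\E Y_s$. Then \eqref{eq:logloss} follows from Lemma \ref{lem:game}, \eqref{eq:Nv} and Jensen's inequality.

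If $d(s',v)\le s$, then $s'+u(s')\le s+v-K$. So every status disclosed by round $s$ is covered by Lemma \ref{lem:tests}(b). In round $s$, the rule replays the strategy from the beginning with the statuses given by that criterion, draws a branch, and returns its output. Outside $B_s$ it has computed the distribution of the true game, and a good branch avoids $F_s$. This gives \eqref{eq:fail}.
\end{proof}

\begin{proof}[Proof of the inequality $\ge$ in Theorem \ref{thm:B}]
Let $u(s)=\lceil2z\sqrt{s+2}\,\rceil+2$ and $\omega_s=1/s$. Outside $F_s$ we have $\cE_k\le k^{-1/2}e^{-z\sqrt{\ln k}}$ for all $k$ in round $s$. We apply Proposition \ref{prp:rule} separately to each phase $S\le s<iS$, where $S=(i-1)!$ and $i\to\infty$, with $p=u(iS)$. Note that $V=o(S)$ and $K=o(\sqrt S)$.

The sum in \eqref{eq:cap} is at most $(1+o(1))\max(1,u(s)+K-v)/s$. Since $2z\sqrt s-y\le z^2s/y$ for $y>0$, we may take
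\[
 W_v=\frac{(1+o(1))\,z^2}{\max(v,\,z\sqrt S/4)},
\]
with the same factor $1+o(1)$ for all $v$. As $V\sim2z\sqrt{iS}$, the right side of \eqref{eq:logloss} is $(\beta z^2/2+o(1))\ln i$. The total weight of the phase is $(1+o(1))\ln i$. So the weighted geometric mean of the $q_s$ over the phase is at least $e^{-\beta z^2/2}-o(1)$. The same then holds for their weighted arithmetic mean and, by \eqref{eq:fail}, for that of $1-\Pr F_s$.

Finally, the sum of $1/(k\ln k)$ over round $s$ is $(1+o(1))/s$, and an incomplete last phase is negligible because $\ln i=o(\ln S)$.
\end{proof}

In Theorem \ref{thm:A} there are infinitely many rounds for a fixed $p$, so the bound on $\Pr B_s$ is not enough. The next lemma shows that most rounds are safe whichever branch is drawn.

\begin{lem}\label{lem:tail}
Fix a partition of $\cH$ into $e^{O(p)}$ parts. Let $T_s$ be the event that, for the first $k_s$ main examples, some hypothesis minimizes the empirical loss in its part, comes within $p^2e^{-s/2}$ of the empirical minimum over $\cH$, and has excess loss above $e^{-(s+p)/2}$. Then
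\[
 \sum_{s\ge0}\min(\Pr T_s,e^{-p^2})\le e^{-p^2+O(p)}.
\]
In particular $\sum_s\Pr T_s\le e^{O(p)}$.
\end{lem}

\begin{proof}
For an integer $\alpha\ge p^2$, put $\rho=e^{-p}/(4C\alpha)$. Refine the partition into $(\alpha e^p)^{O(1)}$ pieces of diameter at most $\rho$. Call $s$ \emph{$\alpha$-quiet} if $e^s\ge C\alpha/\rho$ and no piece $A$ satisfies
\[
 \tfrac12e^{-(s+p)/2}<\inf_AL-L^*\le2\alpha e^{-s/2}.
\]
All but $(\alpha e^p)^{O(1)}$ rounds are $\alpha$-quiet.

In an $\alpha$-quiet round, apply Fact \ref{fct:dev} to the diameters $1$ and $\rho$. With probability at least $1-2e^{-\alpha}$ the following holds. A hypothesis $h$ with the first two properties in the statement has excess loss at most $(p^2+\sqrt{C\alpha})e^{-s/2}\le2\alpha e^{-s/2}$. So its piece $A$ has $\inf_AL\le L^*+\frac12e^{-(s+p)/2}$. As $h$ minimizes the empirical loss on $A$, also $L(h)\le\inf_AL+\frac12e^{-(s+p)/2}$. Hence $\Pr T_s\le2e^{-\alpha}$.

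Every $p^2$-quiet round is $\alpha$-quiet but not $(\alpha+1)$-quiet for some $\alpha\ge p^2$. So the sum is at most
\[
 e^{-p^2}(p^2e^p)^{O(1)}+\sum_{\alpha\ge p^2}2e^{-\alpha}(\alpha e^p)^{O(1)}=e^{-p^2+O(p)}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem \ref{thm:A}]
\emph{Proper rules.} Let $p=\lceil2\ln(1/\eta)\rceil+3$. Apply Proposition \ref{prp:rule} to all $s\ge6p$, with $u(s)=p$, $\omega_s=1$ and $W_v=V-v+1$. Outside $F_s$ we have $\cE_k\le\eta/\sqrt k$ for all $k$ in round $s$, and
\begin{equation}\label{eq:total}
 \sum_s\ln\frac1{q_s}\le(2\beta+o(1))\ln^2\frac1\eta .
\end{equation}
Condition on the tree and apply Lemma \ref{lem:tail} to its leaves, noting that $F_s\subseteq T_s$. Given a sound tree, $B_s$ has probability at most $2e^{-p^2}$. Unsound trees have probability at most $e^{-p^2}$. Therefore
\begin{equation}\label{eq:small}
 \sum_s\Pr(F_s\cap B_s)=o(1).
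\end{equation}
The rounds $s<6p$ contribute $O(p)$ to $\Sigma(\eta)$. Since $1-q\le\ln(1/q)$, the bound follows from \eqref{eq:fail}, \eqref{eq:total} and \eqref{eq:small}.

\emph{Arbitrary rules.} Let $\cG\supseteq\cH$ consist of the majority votes $\maj(h_1,h_2,-h_3)$ with $h_i\in\cH$. It has finite VC-dimension. Put $\Gamma=L^*-\inf_{\cG}L$. The loss is affine in the classifier, and $\maj(h_1,h_2,h_3)+\maj(h_1,h_2,-h_3)=h_1+h_2$. So
\begin{equation}\label{eq:maj}
 L(\maj(h_1,h_2,h_3))-L^*\le (L(h_1)-L^*)+(L(h_2)-L^*)+\Gamma .
\end{equation}

In round $s$, let $g$ minimize over $\cG$ the empirical loss on the first $k_s$ main examples. Output $g$ if it beats the empirical minimum over $\cH$ by at least $p^2e^{-s/2}$. Otherwise take a vote, as follows. Run the proper rule with parameter $\eta/8$ independently on three disjoint thirds of the sample, obtaining $h_1,h_2,h_3$. Output their majority with probability $a=2/\ln2-2\in(0,1)$, and $h_1$ otherwise.

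Suppose first that $\Gamma e^{s/2}\ge2p^2$. By Fact \ref{fct:dev}, the oscillation on $\cG$ is at most $\Gamma/2$ except with probability $\exp(-\Omega(\Gamma^2e^s))$. In that case $g$ is output and $L(g)<L^*$. These rounds contribute $o(1)$ to $\Sigma(\eta)$. The other $k$ with $\Gamma\sqrt k>\eta/2$ contribute $O(p)$.

It remains to treat the $k$ with $\Gamma\sqrt k\le\eta/2$. Here $g$ is output with probability at most $e^{-p^2}$, by Fact \ref{fct:dev}. So its failures contribute $o(1)$, by Lemma \ref{lem:tail} for $\cG$ with a single part. By \eqref{eq:maj}, the majority succeeds whenever two of the runs succeed and $k\ge12$. If each run succeeds with probability $q$, the vote thus succeeds with probability at least
\[
 \psi(q)=a(3q^2-2q^3)+(1-a)q .
\]
We claim that $1-\psi(q)\le\ln(1/q)/(2\ln2)$. With $y=2q-1$ this reads
\[
 y-\ln(1+y)\ge(1-\ln2)y^3 .
\]
It is clear for $y\le0$. For $0<y\le1$ it holds because $(y-\ln(1+y))/y^2=\int_0^1\frac{t\,dt}{1+ty}\ge1-\ln2$. As $\psi$ is increasing and Lipschitz, \eqref{eq:fail}, \eqref{eq:total} and \eqref{eq:small} give $\Sigma(\eta)\le(\beta/\ln2+o(1))\ln^2(1/\eta)$.
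\end{proof}

The factor $1/(2\ln2)$ gained by voting is the one familiar from randomized halving; see \cite{HKS}.

\section{Sample complexity III}

We now prove the matching lower bounds. They hold for every class with a frame of size $r\ge1$, and hence for tame networks by Proposition \ref{prp:frame}.

\begin{lem}\label{lem:lower}
Let $\delta\in(0,1)$ and $\lambda>\ln\frac1{1-\delta}$. There is $c>0$ with the following property. Let $s_0=0$ and $s_i\ge s_{i-1}+1+\lambda/r$ for $i\ge1$. Let $\kappa_i$ be probability distributions on the sample sizes $k\le e^{s_i}$, and put
\[
 \gamma_i=c\,e^{-(s_i+\lambda i/r)/2}.
\]
Then for every proper rule there is one distribution $\cD$ such that
\[
 \sum_k\kappa_i(k)\Pr[\cE_k\ge\gamma_i]>\delta\qquad\text{for all }i\ge1.
\]
If $\delta<1/2$ and $\lambda>\ln2$, the same is true for every rule.
\end{lem}

\begin{proof}
Choose integers $J<Q$ with $J/Q>\delta$ and $1-(J+1)/Q>e^{-\lambda}$. We identify each segment with $[0,1]$. The input distribution $P$ gives mass $1/(4r)$ to each endpoint. It spreads the remaining mass over the other dyadic points, so that those with denominator $2^l$ have mass $\Omega(2^{-l}l^{-2})$. We specify the labels by the bias $\nu(x)=\cD(x,+1)-\cD(x,-1)$, so that
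\[
 L(h)=\tfrac12-\tfrac12\sum_x\nu(x)h(x).
\]
We shall take $\nu=\sum_{i\ge0}\nu_i$. Here $\nu_0$ is $-1/(8r)$ at the left endpoints, $1/(8r)$ at the right endpoints, and $0$ elsewhere. Let $\cD_i$ be the distribution with bias $\nu_0+\dots+\nu_{i-1}$.

\emph{The construction.} Each segment carries a surviving set $U$, initially $[0,1]$. Step $i$ acts on the segment whose index is congruent to $i$ modulo $r$. Round the $Q$-quantiles of Lebesgue measure on $U$ down to a dyadic grid of mesh between $|U|/(2Q^2)$ and $|U|/Q^2$. This gives $0=b_0<\dots<b_Q=1$ such that each $[b_{l-1},b_l]$ contains at most a fraction $1/Q+1/Q^2$ of $U$. By (F2), an anchored $h\in\cH$ has $\frac12(h(b_l)-h(b_{l-1}))=1$ for one $l$, and $0$ for all others. We say that $h$ \emph{switches} at this $l$.

Run the rule on $k\sim\kappa_i$ examples from $\cD_i$. Let $I_i$ be the set of the $J$ indices at which the output is most likely to be anchored and switch. Then
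\begin{equation}\label{eq:caught}
 \Pr[\text{the output is not anchored, or switches in }I_i]\ge J/Q .
\end{equation}
Put $\nu_i=\gamma_i\sum_{l\in I_i}(\mathbf 1_{b_{l-1}}-\mathbf 1_{b_l})$, and remove the intervals $[b_{l-1},b_l]$, $l\in I_i$, from $U$. At least a fraction $1-(J+1)/Q$ of $U$ survives. Consequently the points used in step $i$ have mass at least $c_0e^{-\lambda i/r}$, where $c_0>0$ depends only on $r,\lambda,J,Q$.

\emph{Indistinguishability.} We have $|\nu_i|\le(c/c_0)e^{-i/2}P$ for $i\ge1$. For small $c$ all the biases are therefore at most $\frac23P$ in absolute value, and the distributions exist. Write $\|f\|^2=\sum_xf(x)^2/P(x)$. Then $\|\nu_i\|=O(ce^{-s_i/2})$, and so
\[
 \chi^2(\cD\,\|\,\cD_i)\le2\Big\|\sum_{j\ge i}\nu_j\Big\|^2=O(c^2e^{-s_i}).
\]
Relative entropy is at most $\chi^2$. By Pinsker's inequality, $\cD^k$ and $\cD_i^k$ are within $O(c)$ in total variation for $k\le e^{s_i}$. Hence, for small $c$, the event in \eqref{eq:caught} has probability greater than $\delta$ under $\cD$.

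\emph{The losses.} An anchored $h\in\cH$ has
\[
 L(h)=\tfrac38+\sum_{i\ge1}\gamma_i\,\mathbf 1[h\text{ switches in }I_i\text{ at step }i].
\]
The surviving sets have positive measure after every step, so (F1) gives $L^*\le\frac38$. A classifier that is not anchored has loss at least $\frac38+\frac1{8r}-Q\sum_i\gamma_i$, which exceeds $\frac38+\gamma_1$ for small $c$. So the event in \eqref{eq:caught} implies $\cE_k\ge\gamma_i$.

For the last assertion take $Q=2$ and $J=1$. Then $U$ is always a dyadic interval, and we let $b_1$ be its midpoint, so exactly half of $U$ survives. Every anchored classifier, in $\cH$ or not, has one of the two differences $\frac12(h(b_l)-h(b_{l-1}))$ equal to $1$ and the other equal to $0$. The rest of the proof is unchanged.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorems \ref{thm:A} and \ref{thm:C}]
Apply Lemma \ref{lem:lower} with
\[
 u=2\ln(1/\eta),\qquad s_i=(u+1+\lambda/r)\,i,\qquad \ell_i=u-\lambda i/r-2\ln(1/c),
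\]
where we may assume $c<1$. There are $O(u)$ positive $\ell_i$, and their sum is $(1+o(1))ru^2/(2\lambda)$.

If $s_i-\ell_i<\ln k\le s_i$, then $\gamma_i>\eta/\sqrt k$. These windows are disjoint. Taking $\kappa_i$ proportional to $1/k$ on each nonempty window gives
\[
 \Sigma(\eta)\ge(1-o(1))\,\frac\delta\lambda\cdot2r\ln^2\frac1\eta .
\]
For proper rules, $\delta/\lambda$ can be made arbitrarily close to $1$ by taking $\delta$ small. For arbitrary rules it can be made arbitrarily close to $1/(2\ln2)$. This completes the proof of Theorem \ref{thm:A}.

For Theorem \ref{thm:C}, let $\kappa_i$ be the point mass at $\lfloor e^{s_i}\rfloor$. Then $k_{\cD}(\eps,\delta)>e^{s_i}$ for $\eps<\gamma_i$. So $e^{-j}$ is hard whenever $s_i+u-\ell_i<2j<s_i+u$. This gives $(1-o(1))ru^2/(4\lambda)$ hard accuracies, and we let $\lambda$ decrease to $\ln\frac1{1-\delta}$.
\end{proof}

\begin{proof}[Proof of the inequality $\le$ in Theorem \ref{thm:B}]
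Let $\ln\frac1{1-\delta}<\lambda<rz^2/2$, and put $s_i=(zi/2)^2+(1+\lambda/r)i$. For large $i$,
\[
 s_i-s_{i-1}+\frac{\lambda i}r+2\ln\frac1c=\Big(\frac{z^2}2+\frac\lambda r\Big)i+O(1)<z^2(i-1)\le2z\sqrt{s_{i-1}} .
\]
Hence $\gamma_i>k^{-1/2}e^{-z\sqrt{\ln k}}$ throughout the window $s_{i-1}<\ln k\le s_i$. Take $\kappa_i$ proportional to $1/(k\ln k)$ on this window. The windows cover all $k\ge2$, and the weight of a single window tends to $0$. So for the distribution given by Lemma \ref{lem:lower}, the $\limsup$ in the theorem is at most $1-\delta$. Let $1-\delta$ decrease to $e^{-rz^2/2}$.
\end{proof}

We end with the rule that uniform convergence bounds are meant to analyze.

\begin{prp}\label{prp:erm}
If $\cH$ has a frame, then every empirical risk minimizer has $\sup_{\cD}\Sigma(\eta)=\Omega(1/\eta)$.
\end{prp}

\begin{proof}
Let $M=\lfloor1/(4\eta^2)\rfloor$, and choose integers $n_1<\dots<n_M$. Give each endpoint mass $1/(4r)$ and its anchored label, without noise. Place $M$ points of mass $1/(2M)$ in increasing order inside the first segment, the $i$-th with bias $-(2Mn_i)^{-1/2}$. For $n_i/2<k\le n_i$, labelling the $i$-th point $+1$ costs more than $\eta/\sqrt k$.

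Let $n_1$ and all the ratios $n_{i+1}/n_i$ tend to infinity, with $M$ fixed. For $k$ as above, the minimizer is anchored with probability tending to $1$. Let $\xi_l$ be the sum of the labels seen at the $l$-th point, divided by $\sqrt{k/(2M)}$. Then $\xi_i,\dots,\xi_M$ are asymptotically independent Gaussians of variance $1$. The first has mean in $[-1,0]$, and the others have mean $0$.

If all the sums $\xi_i+\dots+\xi_l$ are positive, then by (F1) and (F2) an anchored minimizer labels the $i$-th point $+1$. A centered Gaussian walk stays positive for $M$ steps with probability $\binom{2M}M4^{-M}$, by Sparre Andersen's theorem \cite[Chapter XII]{Fe}. So this event has probability $\Omega(M^{-1/2})$. Summing over the $M$ windows gives $\Sigma(\eta)=\Omega(\sqrt M)$.
\end{proof}

\end{document}
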